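# Sharp Limits of Compression for the Continuous Wasserstein Weisfeiler–Lehman Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous Wasserstein Weisfeiler–Lehman (WWL) kernel averages node attributes for $H$ iterations and then solves a transport problem between all nodes of two graphs. We determine how far a graph can be compressed before this second step. Attributes lie in the unit ball of $\mathbb R^m$ with $m$ fixed, the ground distance is divided by $\sqrt{H+1}$, and we take the worst case over $H$. For a small fixed additive error $\varepsilon$, a sample of $\exp(O(\sqrt{\log n}))$ nodes represents any graph with $n$ nodes. Some graphs need $\exp(\Omega(\sqrt{\log n}))$ points, and arbitrary encodings need as many bits. As $\varepsilon\to0$, we also find the leading constants. The logarithm of the optimal size is asymptotic to $\frac{2m}{3\pi^2}\log^3\frac1\varepsilon$ for any fixed bound $d\ge2$ on the average degree, and to $\frac{8m}{15\pi}\sqrt{\log d}\,\log^{5/2}\frac1\varepsilon$ when $\log d$ grows faster than $\log\frac1\varepsilon$.

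## 1 Introduction

Optimal transport allows graphs to be compared through the distributions of their node features. The WWL kernel of Togninalli et al. [14] obtains these features by repeatedly averaging attributes over neighbourhoods and concatenating the results. Its transport step takes $O(n^3\log n)$ time for graphs with $n$ nodes, and its authors name faster evaluation on large graphs as a direction for future work. A natural remedy is to replace each graph by a small summary, such as a sample of its nodes or a vector of fixed length [9]. We ask how small a summary can be if it must preserve all WWL distances.

Existing bounds have two limitations. (1) General results on empirical measures [4, 15] give sample sizes of about $\varepsilon^{-m(H+1)}$, which is exponential in the number of iterations. Without geometric structure, even estimating one transport cost to small constant error takes almost quadratically many distance queries [2]. (2) Spectral arguments weight nodes by their degrees, whereas WWL weights them equally. For example, the degree-weighted second moments of a scalar embedding form a positive semidefinite Hankel matrix. The bounds of Beckermann and Townsend [3] therefore reduce the dimension to $O(\log H\log(d/\varepsilon))$ at average degree $d$. This still depends on $H$, and covering a space of that dimension gives no compression when $d$ is a power of $n$.

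We address both limitations by treating the iteration number as a complex variable. Our contributions, for bounded attributes of fixed dimension and the normalised ground distance, are the following:

- We construct a codebook that approximates the node embeddings of all graphs of average degree at most $d$. Its size is independent of $H$ and $n$, and grows as $\exp(O(\sqrt{\log d}))$ at fixed accuracy.
- We construct cycles and layered graphs on which no summary does better. Uniform node sampling is thus optimal on the logarithmic scale, including the leading constant in a sparse and a dense regime.
- We locate the accuracy at which graphs with $n$ nodes stop having summaries of size $n^{1-\Omega(1)}$, namely $\log(1/\varepsilon)\sim(15\pi/8m)^{2/5}(\log n)^{1/5}$.

## 2 Background: the WWL distance and heat flow

This section fixes the notation and states the one substantial result that we import. Logarithms are natural unless a base is shown. The attribute dimension $m$ is fixed, and constants may depend on it.

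### 2.1 The continuous WWL distance

A graph $G=(V,E)$ is finite, simple and undirected, and has no isolated nodes. It carries attributes $a(v)\in\mathbb R^m$ with $|a(v)|\le1$ and edge weights $w(u,v)\in[0,1]$. All our lower bounds use $w\equiv1$. The propagation scheme of [14] is $a^h=P^ha$, where

$$P=\tfrac12(\mathrm{Id}+A),\qquad (Af)(v)=\frac1{\deg(v)}\sum_{u\in\mathcal N(v)}w(u,v)f(u).$$

For $w\equiv1$, the value $a^h(v)$ is the expected attribute after $h$ steps of the lazy random walk from $v$.

**Definition 1 (Normalised WWL distance).** The embedding of a node $v$ is $X(v)=(a^0(v),\dots,a^H(v))$. We equip such sequences with the norm

$$|X|_H=\Big(\frac1{H+1}\sum_{h=0}^H|X^h|^2\Big)^{1/2}.$$

Let $\mu_G$ be the distribution of $X(v)$ for a uniformly random node. Then $D(G,G')=W_1(\mu_G,\mu_{G'})$, where $W_1$ is the $1$-Wasserstein distance for this norm.

The distance in [14] is $\sqrt{H+1}\,D$. The normalisation only rescales $\lambda$ in the kernel $e^{-\lambda D}$, and it places all embeddings in the unit ball.

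### 2.2 Heat flow in complex time

Let $\pi_G(v)=\deg(v)/2|E|$. The operator $A$ is self-adjoint on $L^2(\pi_G)$, preserves nonnegativity and contracts the supremum norm. Hence $e^{-t(\mathrm{Id}-P)}$, $t\ge0$, is a symmetric sub-Markov semigroup.

**Proposition 1 (Liskevich and Perelmuter [11]).** *For $1<p<\infty$, a symmetric sub-Markov semigroup extends holomorphically to contractions of complex $L^p$ at all times $t$ with $|\arg t|\le\arccos|1-2/p|$.*

## 3 Summaries of attributed graphs

We consider three kinds of summary: node samples, weighted point sets and arbitrary bit strings.

**Definition 2 (Summary sizes).** Given a class $\mathcal G$ of graphs and $\varepsilon>0$, let $N_{\rm smp}$, $N_{\rm pt}$ and $N_{\rm bit}$ be the least integers for which the following hold for every $H$.

1. For each $G\in\mathcal G$, the empirical measure $\hat\mu$ of the embeddings of $N_{\rm smp}$ independent uniform nodes satisfies $\mathbb E\,W_1(\mu_G,\hat\mu)\le\varepsilon$.
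2. For each $G\in\mathcal G$, some probability measure $\nu$ with at most $N_{\rm pt}$ atoms satisfies $W_1(\mu_G,\nu)\le\varepsilon$.
3. Graphs in $\mathcal G$ can be encoded in $N_{\rm bit}$ bits so that the code of $G$, together with any $G'\in\mathcal G$, determines $D(G,G')$ to within $\varepsilon$.

We write $N_*$ for any one of these numbers and put

$$L=\log(1/\varepsilon),\qquad K=\log d.$$

**Theorem 1.** *Let $\mathcal G$ consist of the graphs of average degree at most $d$, where $d\ge2$.*

*(a) For all sufficiently small $\varepsilon$, uniformly in $d$,*
$$\log N_*=\Theta\big(L^{5/2}\sqrt{L+K}\big).$$

*(b) If $L\to\infty$ and $K/L\to0$, then*
$$\log N_*=\Big(\frac{2m}{3\pi^2}+o(1)\Big)L^3.$$

*(c) If $L\to\infty$ and $K/L\to\infty$, then*
$$\log N_*=\Big(\frac{8m}{15\pi}+o(1)\Big)L^{5/2}\sqrt K.$$

**Theorem 2.** *Let $\mathcal G$ consist of the graphs with at most $n$ nodes. As $\min\{L,(\log n)/L\}\to\infty$,*

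$$\log N_*=(1+o(1))\min\Big\{\log n,\ \frac{8m}{15\pi}L^{5/2}\sqrt{\log n}\Big\}.$$

*In particular, $N_*=\exp(\Theta(\sqrt{\log n}))$ for every sufficiently small fixed $\varepsilon$.*

Section 4 gives the upper bounds and Section 5 the examples. The proofs are completed in Appendix A.6.

The resulting algorithm is to propagate the attributes on the full graphs, sample $N_{\rm smp}$ nodes from each, and solve the transport problem between the samples. The expected error is at most $2\varepsilon$ for the distance and $2\lambda\varepsilon$ for the kernel. For fixed $\varepsilon$, this transport problem has $n^{o(1)}$ points, whatever the value of $H$.

## 4 From averaging to a common codebook

For $f\colon V\to\mathbb C$, let $\|f\|$ be its root mean square under the *uniform* distribution on nodes. The next lemma measures the cost of passing from degree weights to uniform weights.

**Lemma 1.** *Let $m=1$, let $G$ have average degree at most $d$, and put $u(t)=e^{-t(\mathrm{Id}-P)}a$. For $t=re^{i\theta}$,*

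$$\|u(t)\|\le e^{r\sin^2(\theta/2)}\ \text{ for all }\theta,\qquad \|u(t)\|\le e^{K\sin^2(\theta/2)}\ \text{ for }|\theta|\le\pi/2.$$

*Proof.* Since $u(t)=e^{-t/2}e^{tA/2}a$, its supremum norm is at most $e^{(r-r\cos\theta)/2}$. This gives the first bound, and the second for $\theta=0$. Otherwise define $p\ge2$ by $1/p=\sin^2(\theta/2)$, so that $|\theta|=\arccos(1-2/p)$. Every node satisfies $1/|V|\le d\,\pi_G(v)$. Proposition 1 now gives $\|u(t)\|\le d^{1/p}\|u(t)\|_{L^p(\pi_G)}\le d^{1/p}$. ∎

Thus $\|u\|$ stays bounded in a sector of angle about $1/\sqrt K$. Informally, an embedding has about $\sqrt K$ degrees of freedom each time the iteration number doubles, and only the last $O(L)$ doublings matter at accuracy $\varepsilon$.

**Proposition 2.** *For every $H$, every $d\ge2$ and all sufficiently small $\varepsilon$, there is a finite set $\mathcal C$ of sequences such that every graph of average degree at most $d$ satisfies*

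$$\frac1{|V|}\sum_{v\in V}\min_{Y\in\mathcal C}|X(v)-Y|_H\le\frac\varepsilon4.$$

*Uniformly in $H$, the quantity $\log|\mathcal C|$ obeys the upper bounds in Theorem 1(a)–(c).*

*Proof.* See Appendices A.1–A.3.

To obtain summaries, project $\mathcal C$ onto the unit ball and round every embedding to its nearest codeword. A sample of size $s$ estimates the rounded distribution with expected total variation error at most $\frac12\sqrt{|\mathcal C|/s}$. The ball has diameter $2$, so

$$\mathbb E\,W_1(\mu_G,\hat\mu)\le\varepsilon/2+\sqrt{|\mathcal C|/s}.$$

The same bound holds for the rounded sample, which is described by its counts. With $s=\lceil4|\mathcal C|/\varepsilon^2\rceil$, we get

$$N_{\rm pt}\le N_{\rm smp}\le s,\qquad N_{\rm bit}\le|\mathcal C|\,\lceil\log_2(s+1)\rceil.\tag{1}$$

## 5 Graphs that resist compression

Both lower bounds use the same criterion.

**Definition 3 (Separated family).** A separated family of size $M$ consists of a depth $H$, sets $Y_1,\dots,Y_M$ of sequences at pairwise distance at least $20\varepsilon$, and a graph $G_S$ for every $S\subseteq\{1,\dots,M\}$ with $|S|=\lfloor M/2\rfloor$. We require $\mu_{G_S}(Y_i)\ge0.9/|S|$ for all $i\in S$.

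**Lemma 2.** *If $\mathcal G$ contains the graphs of a separated family of size $M\ge2$, then $N_*=\Omega(M)$.*

*Proof.* A point is at distance less than $10\varepsilon$ from at most one $Y_i$. If $\nu$ has fewer than $|S|/2$ atoms, mass at least $0.45$ of $\mu_{G_S}$ must travel at least $10\varepsilon$ to reach them. Hence $N_{\rm smp}\ge N_{\rm pt}\ge|S|/2$.

A greedy choice gives $2^{\Omega(M)}$ subsets with $|S\setminus S'|\ge|S|/4$ for every two of them. The measure $\mu_{G_S}$ puts mass at least $0.225$ on the sets indexed by $S\setminus S'$. The measure $\mu_{G_{S'}}$ puts at most $0.1$ outside the sets indexed by $S'$. Thus $D(G_S,G_{S'})\ge0.125\cdot20\varepsilon>2\varepsilon$. Querying with $G_S$ shows that the two graphs need different codes. ∎

### 5.1 Sparse graphs

On a cycle, averaging damps each sinusoid at its own exponential rate. With suitably spaced rates, the embedding of a single node retains information about $\Theta(L^2)$ amplitudes.

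**Proposition 3.** *As $L\to\infty$, for every $H$ with $L\varepsilon^{-2}\le H\le\varepsilon^{-3}$, there is a separated family of cycles with*

$$\log M\ge\frac{2m}{3\pi^2}L^3-O(L^2\log L).$$

*Proof.* See Appendix A.4.

### 5.2 Dense graphs

In the second construction, most nodes are *probes* of small degree. They are attached to *arms*, which are sequences of completely joined layers of increasing size. A random walk drifts along an arm and reads the attributes stored on its layers. If the number of edges per layer grows by a total factor $e^\kappa$, the position of the walk has relative spread about $\sqrt{2/\kappa}$. This is the resolution that Lemma 1 permits.

**Proposition 4.** *As $\min\{L,\kappa/L\}\to\infty$, there are integers $M_1,\dots,M_I$, with product $M$ and maximum $M_{\max}$, such that*

$$\log M\ge\Big(\frac{8m}{15\pi}-o(1)\Big)L^{5/2}\sqrt\kappa,\qquad \log M_{\max}=O(L^{3/2}\sqrt\kappa),$$

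*and the following holds at a depth $H\le\kappa^2\varepsilon^{-2}+1$. There are $M$ sets of sequences at pairwise distance at least $20\varepsilon$. For every integer $r\ge1$ and every selection of these sets, some unweighted graph has*

- *$r$ probes embedded in each selected set,*
- *at most $\big(rMM_{\max}e^{(1+o(1))\kappa}\big)^{1/2}$ other nodes, and*
- *at most $rMe^{(1+o(1))\kappa}$ edges.*

*Such sets and graphs also exist if the $M_i$ are replaced by smaller positive integers.*

*Proof.* See Appendix A.5.

### 5.3 Discussion

**The unnormalised distance.** Fix $d\ge2$, and require additive error $1$ in the original distance of [14] at depth $H$. Theorem 1(b) with $\varepsilon=(H+1)^{-1/2}$ and Proposition 3 with $\varepsilon=\sqrt{(\log H)/H}$ show that the optimal size is $\exp\big((\frac m{12\pi^2}+o(1))\log^3H\big)$. Its growth in $H$ is therefore quasi-polynomial and cannot be made polynomial.

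**Related techniques.** Covering analytic functions through their coefficients goes back to Kolmogorov and Tikhomirov [8]. We pass from heat flow to discrete iterations by depoissonisation [7]. The rates in Proposition 3 follow the root-exponential spacings used in rational approximation [5, 12]. The order $\log^3(1/\varepsilon)$ is known for small-ball probabilities of Gaussian Laplace transforms [1, 6], and the constant $2/(3\pi^2)$ appears in that setting in [10]. Those results concern particular Gaussian processes. Theorem 1 gives the worst case over all graphs and attributes, together with its dependence on the degree.

## 6 Conclusion

For bounded attributes of fixed dimension, neighbourhood averaging limits what the continuous WWL distance can retain about a graph, however many iterations are used. At fixed normalised accuracy, $n^{o(1)}$ sampled nodes suffice, and no other summary improves the order of the exponent.

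The lower bounds use much larger depths than the $H\le7$ of the experiments in [14]. At such small depths, the classical bounds are stronger. We have not determined the leading constant when $\log d$ is proportional to $\log(1/\varepsilon)$.

## A Appendix

Throughout, $L$ is sufficiently large and $C$ denotes a constant that may change between occurrences.

### A.1 Interpolating the iterations

Let $m=1$, let the average degree be at most $d$, and write $K_r=\min\{K,r\}$.

**Lemma 3.** *For $0<\alpha_0<\pi/2$, there is a holomorphic function $f\colon\{\operatorname{Re}z>0\}\to\mathbb C^V$, real on the positive axis, such that*

$$\|a^h-f(h)\|\le Ce^{-h\alpha_0^2/\pi^2}\qquad(h=1,2,\dots).\tag{2}$$

*Moreover, if $r\ge1$, $|\theta|+\alpha_0\le\pi/2$ and $c:=\frac r2\cos(|\theta|+\alpha_0)-\frac14K_r>0$, then*

$$\|f(re^{i\theta})\|\le C\sqrt{r/c}\,\exp\Big(K_r\sin^2\frac\theta2+\frac{K_r^2\theta^2}{16c}\Big).\tag{3}$$

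*Proof.* With $u$ as in Lemma 1, define

$$f(z)=\frac{\Gamma(z+1)e^zz^{-z}}{2\pi}\int_{-\alpha_0}^{\alpha_0}\exp\big(z(e^{i\alpha}-1-i\alpha)\big)\,u(ze^{i\alpha})\,d\alpha.$$

The symmetry $\alpha\mapsto-\alpha$ makes $f$ real on the positive axis. By Stirling's formula, the prefactor has modulus at most $C\sqrt{|z|}$ for $|z|\ge1$.

We have $e^tu(t)=\sum_ha^ht^h/h!$. By Cauchy's formula on the circle $|t|=h$, extending the integral in $f(h)$ to $[-\pi,\pi]$ gives exactly $a^h$. The first bound of Lemma 1 shows that the omitted part has norm at most

$$C\sqrt h\int_{\alpha_0}^{\pi}e^{-h\sin^2(\alpha/2)}\,d\alpha\le Ce^{-h\alpha_0^2/\pi^2}.$$

For $z=re^{i\theta}$ and $|\alpha|\le\alpha_0$, Taylor's theorem gives

$$\operatorname{Re}\big[z(e^{i\alpha}-1-i\alpha)\big]=r\big(\cos(\theta+\alpha)-\cos\theta+\alpha\sin\theta\big)\le-\tfrac r2\alpha^2\cos(|\theta|+\alpha_0),$$

$$\sin^2\frac{\theta+\alpha}2\le\sin^2\frac\theta2+\frac{|\alpha\theta|}2+\frac{\alpha^2}4.$$

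By both bounds of Lemma 1, the integrand has norm at most $\exp(K_r\sin^2\frac\theta2+\frac12K_r|\alpha\theta|-c\alpha^2)$. Integration proves (3). ∎

### A.2 Rounding coefficients

The preceding bounds hold in mean square, so individual nodes may have large coefficients. We round those nodes more coarsely. The *cost* of a list of sequences is the logarithm of its size.

**Lemma 4.** *Let $m=1$ and $\varepsilon\le\delta\le1$. Fix a set of iterations, real functions $e_1,\dots,e_J$ on it with $|e_j|\le1$, and numbers $b_j>0$. There is a list of cost*

$$\sum_{j=1}^J\log_+(b_j/\delta)+O\big(J\log(J+1)+\log L\big)$$

*with the following property. Suppose that a graph admits functions $c_j\colon V\to\mathbb R$ with $\|c_j\|\le b_j$ and $\|a^h-\sum_jc_je_j(h)\|=O(\delta)$ at these iterations. Then its nodes can be assigned sequences from the list with root mean square error $O(\delta)$ at each of these iterations.*

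*Proof.* Let $Z(v)$ be the least power of two that is at least $1$ and at least $(J^{-1}\sum_jc_j(v)^2/b_j^2)^{1/2}$. Then $\|Z\|^2\le5$ and $|c_j(v)|\le\sqrt J\,b_jZ(v)$.

If $Z(v)\le1/\delta$, round each $c_j(v)$ towards zero to a multiple of $Z(v)\delta/J$. This adds error at most $Z(v)\delta$. Otherwise use the zero sequence, whose error is at most $1<Z(v)\delta$. The list has at most $(2+\log_2\frac1\delta)\prod_j(1+2J^{3/2}b_j/\delta)$ members. ∎

### A.3 Proof of Proposition 2

We first treat one attribute coordinate. At iteration $h$, we aim for root mean square error $O(\delta_h)$, where

$$\delta_h=\min\Big\{1,\ \varepsilon\sqrt{\tfrac{H+1}{h+1}}\Big\}.$$

Since $\frac1{H+1}\sum_h\delta_h^2\le\varepsilon^2(2+2L)$, the mean error in $|\cdot|_H$ is then $O(\varepsilon\sqrt L)$. The proposition follows by replacing $\varepsilon$ with $\varepsilon/L$ and taking a product over the $m$ coordinates. This multiplies the cost by $m$ and changes $L$ only by $\log L$.

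We divide the iterations into blocks and take the product of their lists, so costs add. No list will depend on the graph. Iterations with $\delta_h\ge1/2$ can be represented by zero at no cost. The others lie in $O(L)$ ranges of the form $[r,2r)$.

**Step 1: a bound for all parameters.** Each iteration $h<200L$ is rounded separately, at total cost $O(L^2)$.

For later iterations, use Lemma 3 with $\alpha_0=1/4$. The error in (2) is $O(\varepsilon)$. For $|\theta|\le1/4$ we have $c\ge3r/16$, so (3) gives $\|f(re^{i\theta})\|\le Ce^{K_r\theta^2}$.

Consider a range $[r,2r)$ with $r=200L\cdot2^k$, and put $\sigma_r=\sqrt{L/(L+K_r)}$. Divide it into $O(1/\sigma_r)$ intervals of half-length at most $r\sigma_r/16$. On the disc of radius $r\sigma_r/8$ about each midpoint, $|\arg z|\le\sigma_r/4$ and $|z|\le3r$. Hence $\|f\|\le Ce^L$ there.

By Cauchy's estimates, the $j$th Taylor term has norm at most $Ce^L2^{-j}$ on the interval. Thus $O(L)$ terms give error $\varepsilon$, and Lemma 4 gives cost $O(L^2)$ per interval. The whole range costs

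$$O\big(L^{3/2}\sqrt{L+K_r}\big).\tag{4}$$

Summing over the $O(L)$ relevant ranges proves the bound in (a).

For (b) and (c), put $R=L^3(L+K)$ and use this step only for $h<2R$. The bounds (4) are dominated by a geometric series up to $r=L+K$, and $O(\log L)$ ranges remain. The total cost is $O(L^{3/2}\sqrt{L+K}\log L)$, which is of lower order.

**Step 2: logarithmic time.** For $h\ge2R$, use Lemma 3 with $\alpha_0=1/L$. The error in (2) is again $O(\varepsilon)$. Put

$$\sigma=\sqrt{L/(L+K)},\qquad \theta_0=\min\{4\sigma,\ \pi/2-2/L\},\qquad F(x)=f(R+e^x).$$

For real $x$ and $|\theta|\le\theta_0$, the point $R+e^{x+i\theta}$ has modulus $r\ge R$ and argument at most $|\theta|$ in absolute value. In (3) we have $c\ge r/(8L)$. Since $K\theta^2\le16L$, the last term of the exponent is bounded, and

$$\|F(x+i\theta)\|\le C\sqrt L\,e^{K\sin^2(\theta/2)}.\tag{5}$$

Let $b=\sigma L^{3/4}$. For $k\ge0$, block $k$ consists of the iterations $h\ge2R$ for which $\log(h-R)$ lies in

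$$I_k=\big(\log(H+1)-(k+1)b,\ \log(H+1)-kb\big].$$

On this block, $h+1\le3(H+1)e^{-kb}$. Blocks with $kb>2L$ are therefore represented by zero. On the others, it suffices to achieve error $O(e^{-\ell_k})$, where $\ell_k=L-kb/2$.

**Step 3: Fourier expansion on a block.** Extend $I_k$ by $\sigma L^{2/3}$ at both ends. Its new length is $\Lambda=(1+o(1))b$. Let $\chi$ be the convolution of the indicator of the extended interval with the centred Gaussian density of variance $\sigma^2$. This function is entire, and for real $x$,

$$\sum_{j\in\mathbb Z}\chi(x+j\Lambda)=1,\qquad |\chi(x+i\theta)|\le e^{\theta^2/2\sigma^2}\chi(x).$$

Also, $1-\chi\le2\exp(-L^{4/3}/2)$ on $I_k$. Consequently, the $\Lambda$-periodic holomorphic function

$$g(x)=\sum_{j\in\mathbb Z}(\chi F)(x+j\Lambda)$$

satisfies (5) with a larger constant, and $\|g-F\|\le\varepsilon$ on $I_k$.

Let $\hat g_j$ be its Fourier coefficient at frequency $\xi_j=2\pi j/\Lambda$. Shifting the contour gives

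$$\|\hat g_j\|\le C\sqrt L\exp\big(K\sin^2(\theta/2)-\theta|\xi_j|\big)\qquad(0\le\theta\le\theta_0).\tag{6}$$

In case (b), set $\psi(\xi)=\pi\xi/2$ and $\xi_*=L$, and take $\theta=\pi/2-2/L$. In case (c), set $\psi(\xi)=\xi^2/K$ and $\xi_*=2\sigma K$, and take $\theta=\min\{2|\xi_j|/K,\,4\sigma\}$. In both cases,

$$\|\hat g_j\|\le\exp\big(o(L)-\psi(|\xi_j|)\big)\qquad(|\xi_j|\le\xi_*).$$

Beyond $\xi_*$, the bound (6) is at most $e^{o(L)-3|\xi_j|/2}$ in case (b) and $e^{o(L)-2\sigma|\xi_j|}$ in case (c). These tails sum to at most $\varepsilon$. We retain $\Theta(\Lambda\xi_*)=\Theta(L^{7/4})$ real coefficients of sines and cosines.

**Step 4: counting.** By Lemma 4, block $k$ costs at most

$$\sum_{|\xi_j|\le\xi_*}\big(\ell_k-\psi(|\xi_j|)\big)_++o(L\Lambda\xi_*)\le\frac\Lambda\pi\int_0^\infty\big(\ell_k-\psi(\xi)\big)_+\,d\xi+o(L\Lambda\xi_*).$$

There are $O(L/b)$ blocks, and $\sum_kb(\ell_k-\psi)_+\le(L+b/2-\psi)_+^2$. The total cost is therefore at most

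$$\frac1\pi\int_0^\infty\big(L-\psi(\xi)\big)_+^2\,d\xi+o(L^2\xi_*).$$

The first term equals $\frac2{3\pi^2}L^3$ in case (b) and $\frac8{15\pi}L^{5/2}\sqrt K$ in case (c). In both cases it has order $L^2\xi_*$. ∎

### A.4 Proof of Proposition 3

**Decay rates.** Let $k=\lfloor2L^2/\pi^2\rfloor$. For $1\le j\le k$, put

$$\ell_j=\pi\sqrt{j/2},\qquad y_j=\frac{Le^{2(L-\ell_j)}}{H+1},\qquad t_j=\frac{1-y_j}{1+y_j}.$$

Then $L/(H+1)\le y_j<1$, $t_j\le e^{-2y_j}$, and $y_j\le1-t_j^2\le4y_j$.

Consider the infinite sequences $e_j=(t_j^h)_{h\ge0}$, with the $\ell^2$ norm divided by $\sqrt{H+1}$. Their Gram matrix has entries $\frac1{(H+1)(1-t_it_j)}$. By the Cauchy determinant formula, the distance from $e_j$ to the span of $e_1,\dots,e_{j-1}$ is

$$\Delta_j=\frac1{\sqrt{(H+1)(1-t_j^2)}}\prod_{i<j}\frac{|t_i-t_j|}{1-t_it_j}\ \ge\ \frac{\varepsilon e^{\ell_j}}{2\sqrt L}\prod_{i<j}\tanh(\ell_j-\ell_i).$$

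Concavity gives $\ell_j-\ell_i\ge(j-i)\pi^2/(4\ell_j)$. Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$, the last product is at least $e^{-\ell_j/2}$. Hence

$$\Delta_j\ge\frac{\varepsilon e^{\ell_j/2}}{2\sqrt L}.\tag{7}$$

**Random arcs.** Choose $\omega_j$ with $\cos^2(\omega_j/2)=t_j$. An *arc* is a path on nodes $v=1,\dots,100H$. Each attribute coordinate has the form

$$\frac1{k\sqrt m}\sum_{j=1}^k\operatorname{Re}\big(z_je^{i\omega_jv}\big),$$

where the $z_j$ are uniform in the unit disc, independently over indices, coordinates and arcs. We will join arcs end to end into a cycle.

Call a node *interior* if it is at distance at least $H$ from both ends of its arc. The embedding of an interior node does not depend on the other arcs. Each of its coordinates is the truncation of $\sum_jc_je_j$ to $h\le H$, where the $c_j$ are independent with densities at most $k\sqrt m$. The omitted tail has squared norm at most $e^{-4L}/L\le\varepsilon^2$.

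Fix interior nodes in two different arcs, and condition on the second arc. If their embeddings are within $20\varepsilon$, their infinite sequences are within $22\varepsilon$. Project the difference, in one coordinate, onto the $j$th Gram–Schmidt direction. Given $c_{j+1},\dots,c_k$, this confines $c_j$ to an interval of length $44\varepsilon/\Delta_j$. By (7), the event has probability at most

$$p:=\prod_{j=1}^k\big(88k\sqrt{mL}\,e^{-\ell_j/2}\big)^m=\exp\Big(-\frac{2m}{3\pi^2}L^3+O(L^2\log L)\Big).$$

**The family.** Take $\lfloor1/(10^4Hp)\rfloor$ independent arcs. A node is *bad* if it is not interior, or if its embedding is within $20\varepsilon$ of that of an interior node of another arc. The expected fraction of bad nodes is at most $0.02+0.01$. In some outcome, therefore, at least $70\%$ of the arcs have at most $10\%$ bad nodes.

Keep these arcs. Let $Y_i$ be the set of embeddings of the nodes of arc $i$ that are not bad, and let $G_S$ be the cycle formed from the arcs in $S$. This is a separated family. It has the stated size because $\log H=O(L)$. ∎

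### A.5 Proof of Proposition 4

**Parameters.** Put

$$\rho=20\sqrt{L/\kappa},\qquad \gamma=\max\{\rho^{1/3},1/L\},\qquad I=\lfloor2L/\gamma\rfloor\le2L^2.$$

Both $\rho$ and $\gamma$ tend to zero. Let $T_l=\kappa^2e^{\gamma l}$ for $0\le l\le I$, and let $H=\lceil T_I\rceil$. Scale $l\ge1$ will carry information between times $T_{l-1}$ and $T_l$. In Steps 1–3 we fix $l$ and write $T=T_l$ and $\beta=\sqrt{\kappa/T}=o(1)$.

**Step 1: a drifting walk.** Let $S_t$ be the walk on $\mathbb Z$ that starts at $0$ and has steps $+1,0,-1$ with probabilities $\frac{1+\beta}4,\frac12,\frac{1-\beta}4$. Call $2k/\beta$ the *nominal time* of position $k$. Hoeffding's maximal inequality [13] gives

$$\Pr\Big(\max_{t\le T}|2S_t/\beta-t|>\rho T/2\Big)\le2e^{-\rho^2\kappa/32}\le\varepsilon^{12}.\tag{8}$$

An arm will have one layer for each position with nominal time in $[-2\rho T,(1+2\rho)T]$. The *ideal walk* enters layer $0$ at time $g\ge1$ with probability $2^{-g}$, and sees attribute $0$ before then. It subsequently moves like $S_t$, reflecting at the end layers.

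The probability that $g>\rho T/2$ is at most $\varepsilon^{12}$. Apart from this event and the event in (8), the ideal walk avoids the end layers up to time $T$. Its nominal time at each step $g\le h\le T$ is then within $\rho T$ of $h$.

**Step 2: attributes that produce sinusoids.** Define

$$\Psi(x)=\beta^{-2}\log\mathbb E\,e^{\beta xS_1}=\beta^{-2}\log\frac{1+\cosh\beta x+\beta\sinh\beta x}2.$$

As $\beta\to0$, this converges uniformly on $|x|\le1$ to $x/2+x^2/4$. Moreover, $\Psi(0)=0$ and $\Psi'(0)=1/2$ exactly. Its local inverse therefore satisfies $\Psi^{-1}(\nu)=2\nu-(2+o(1))\nu^2$ as $\beta,\nu\to0$.

For $0<\xi\le\sqrt{\kappa L}$, let $x=\Psi^{-1}(i\xi/\kappa)$ and $s=e^{\beta x}$. Then $\operatorname{Re}x=(2+o(1))\xi^2/\kappa^2$. For integers $0\le t\le T$, it follows that

$$\mathbb E\,s^{S_t}=e^{i\xi t/T},\qquad |s|^{\beta T/2}=e^{(1+o(1))\xi^2/\kappa},\qquad \mathbb E\,|s|^{2S_t}\le e^{\kappa\Psi(2\operatorname{Re}x)}\le\varepsilon^{-3}.\tag{9}$$

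**Step 3: a code for one scale.** Let $\tau=\lceil\rho T/\gamma\rceil$. Choose $B$ blocks of $\tau$ consecutive integers whose $\rho T$-neighbourhoods are disjoint and lie in $(T_{l-1}+\rho T,\,T]$. Since $\rho T=o(\tau)$ and $\tau=o(\gamma T)$, we can arrange

$$B\tau=(1-o(1))\gamma T.$$

Use the frequencies $\xi_j=2\pi jT/\tau$ for $1\le j\le J$, where $J$ is maximal subject to $\xi_J\le\sqrt{\kappa L}$. Then $J=\Theta(L/\gamma)=O(L^2)$ and $2J<\tau$. Let $s_j$ correspond to $\xi_j$ as in Step 2, and put

$$\delta=L^4\varepsilon\sqrt{H/T}.$$

A *pattern* specifies, for each attribute coordinate, numbers

$$z_j\in\delta(\mathbb Z+i\mathbb Z),\qquad |z_j|\le\frac{|s_j|^{-\beta T/2}}{J\sqrt m}\qquad(1\le j\le J).$$

A *word* assigns a pattern to each block. If the nominal time of layer $k$ is within $\rho T$ of a block, each attribute coordinate on that layer is $\sum_j\operatorname{Re}(z_js_j^k)$, with the coefficients of that block. All other layers have attribute $0$. Layers of the first kind satisfy $0\le k\le\beta T/2$, so all attributes lie in the unit ball.

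The *response* of a word is the expected attribute seen by the ideal walk. At a time $h$ in a block, each coordinate of the response is

$$\sum_{j=1}^J\operatorname{Re}\big(z_j\phi_je^{2\pi ijh/\tau}\big)+O(\varepsilon^3),\qquad \phi_j=\frac1{2e^{2\pi ij/\tau}-1}.\tag{10}$$

To see this, condition on $g\le\rho T/2$. Outside the event in (8), the attribute seen is $\sum_j\operatorname{Re}(z_js_j^{S_{h-g}})$. On that event, the true attribute is bounded, and this sum contributes $O(\varepsilon^3)$ by Cauchy–Schwarz and the last bound in (9). The first identity in (9), averaged over $g$, now gives (10).

We have $|\phi_j|\ge1/3$, and the sinusoids are orthogonal on a block. For different patterns, the main terms of (10) therefore differ by at least $\delta/\sqrt{18}$ in root mean square on that block. By Step 1, the response at times $h\le T_{l-1}$ is $O(\varepsilon^3)$.

Let $Q$ be the number of patterns. A greedy choice gives a code of $M_l\ge2^{-B}Q^{B(1-1/L)}$ words, any two of which differ in at least $B/L$ blocks. Put $\ell_l=L-\gamma(I-l)/2$, so that $\log(1/\delta)=\ell_l-O(\log L)$. Counting lattice points and using (9),

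$$\log Q\ge2m\sum_{j=1}^J\big(\ell_l-\xi_j^2/\kappa\big)_+-o(LJ).$$

The frequencies have spacing $2\pi T/\tau$, and $BJ=O(\gamma\sqrt{\kappa L})$. Hence

$$\log M_l\ge\frac{m\gamma}\pi\int_0^\infty\big(\ell_l-\xi^2/\kappa\big)_+\,d\xi-o\big(\gamma L^{3/2}\sqrt\kappa\big).$$

Also, $\log M_l=O(BJL)=O(L^{3/2}\sqrt\kappa)$. Summing over the scales gives

$$\log M\ge\frac m\pi\int_0^\infty\big(L-\xi^2/\kappa\big)_+^2\,d\xi-o\big(L^{5/2}\sqrt\kappa\big)=\Big(\frac{8m}{15\pi}-o(1)\Big)L^{5/2}\sqrt\kappa.$$

The remaining steps apply equally to any nonempty subcodes, which proves the last assertion of the proposition.

**Step 4: combining the scales.** A *type* chooses one codeword at every scale. Its *ideal embedding* is the average of the $I$ responses.

Consider two types, and let $l$ be the first scale at which they differ. Responses at earlier scales cancel. Responses at later scales are $O(\varepsilon^3)$ up to time $T_l$. At scale $l$, the blocks with different patterns contain at least $B\tau/L\ge T_l/(2L^2)$ iterations. The ideal embeddings are therefore at distance at least

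$$\frac1I\cdot\frac\delta{\sqrt{18}}\sqrt{\frac{T_l}{2L^2(H+1)}}-O(\varepsilon^3)=\Omega(L\varepsilon)\ge22\varepsilon.$$

The balls of radius $\varepsilon$ about the ideal embeddings are the required $M$ sets.

**Step 5: an unweighted graph.** Put $U=H\varepsilon^{-3}e^{2\rho\kappa}=e^{o(\kappa)}$. For each codeword at scale $l$, build one arm. With $q=(1+\beta)/(1-\beta)$ and $p_l=rM/M_l$, give layer $k$

$$n_k=\big\lceil U\sqrt{p_l}\,q^{k/2}\big\rceil$$

nodes, all with the attribute prescribed in Step 3. Join consecutive layers completely.

For each selected type, create $r$ probes with attribute $0$. Give each probe one edge to layer $0$ of each of its $I$ arms. An arm at scale $l$ receives at most $p_l$ such edges, which we distribute as evenly as possible over its layer $0$.

On every arm, $q^{k/2}\ge e^{-2\rho\kappa}$, so every layer has at least $H\varepsilon^{-3}$ nodes. Consequently,

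$$\frac{n_{k+1}}{n_{k+1}+n_{k-1}}=\frac{1+\beta}2+O(\varepsilon^3/H)$$

at each layer other than the two ends. Edges to probes make up a fraction $O(1/U)$ of the degree of a node in layer $0$.

The lazy walk from a probe can thus be coupled with an ideal walk on a uniformly chosen one of its arms, with failure probability $O(\varepsilon^3/H)$ per step. Each probe's embedding is within $O(\varepsilon^3)\le\varepsilon$ of its ideal embedding.

Finally, $q^k\le e^{(1+o(1))\kappa}$ on every arm. The number of scales and the number of layers per arm are both $e^{o(\kappa)}$. The $M_l$ arms at scale $l$ therefore have at most $M_lp_le^{(1+o(1))\kappa}$ edges and $M_l\sqrt{p_l}\,e^{(1+o(1))\kappa/2}$ nodes. There are at most $rMI$ probe edges. Summing gives the stated bounds. ∎

### A.6 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** All upper bounds follow from Proposition 2 and (1). Cycles have average degree $2$, so Proposition 3 and Lemma 2 give the lower bound in (b).

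For (c), fix $0<\eta<1$ and apply Proposition 4 with $\kappa=(1-\eta)K$, selecting $\lfloor M/2\rfloor$ types. The average degree is at most $e^{(1+o(1))\kappa}\le d$. For large $r$, at least $90\%$ of the nodes are probes, so the graphs form a separated family. Apply Lemma 2 and let $\eta\to0$.

By (c), there is a constant $C_0$ such that the lower bound in (a) holds whenever $L\ge C_0$ and $K\ge C_0L$. For $K<C_0L$, it follows from Proposition 3 and Lemma 2. ∎

**Proof of Theorem 2.** Theorem 1(c) with $d=n$ gives one upper bound. For the other, $\mu_G$ has at most $n$ atoms, so the sampling argument of Section 4 gives $N_{\rm pt}\le N_{\rm smp}\le\lceil n/\varepsilon^2\rceil=n^{1+o(1)}$. Listing the codeword of every node takes $O(n\log(|\mathcal C|+1))=n^{1+o(1)}$ bits.

For the lower bound, note that $N_*$ does not decrease as $\varepsilon$ decreases. We may therefore assume $L\le3(\log n)^{1/5}$, since the second term of the minimum already exceeds $\log n$ at that value.

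Fix $0<\eta<1$ and apply Proposition 4 with $\kappa=(1-\eta)\log n$. Then $M_{\max}=n^{o(1)}$. If $M>n$, decrease the $M_l$ one unit at a time until $n/2<M\le n$. This is possible because each decrease at most halves $M$.

Take $r=\lfloor n/M\rfloor$ and select $\lfloor M/2\rfloor$ types. There are between $n/5$ and $n/2$ probes, and at most $n^{1-\eta/2+o(1)}$ other nodes. These graphs have at most $n$ nodes and form a separated family. Lemma 2 gives

$$\log N_*\ge(1-o(1))\min\Big\{\log n,\ \frac{8m}{15\pi}L^{5/2}\sqrt{(1-\eta)\log n}\Big\}.$$

Letting $\eta\to0$ completes the proof. ∎
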